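\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\usepackage{indentfirst}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\tq}{\tilde{\bm{q}}}

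\title{\textbf{Sharp Robustness Bounds for the Fisher--Rao Loss\\ under Label Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a classifier is trained on corrupted labels, the damage depends on the loss function. For the Fisher--Rao loss, with $K$ classes and uniform noise of rate $\eta$, Miyamoto, Meneghetti and Costa bounded the increase in risk by a quantity of order $\eta/\sqrt K$. We prove a bound, with optimal constant, that holds for every model, every data distribution and every kind of label noise. For uniform noise, we determine exactly which degradations can occur at each value of the optimal clean risk. The worst case has order $\eta^2/K$ when the model fits the clean labels. When the risks are minimised over all classifiers, we strictly improve both earlier bounds at every noise rate, and show that the worst case over data distributions has order $\eta^2/\sqrt K$. We also find the exact worst-case probability of misclassification on separable data, which is already approached by a linear model with two weights.

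\vspace{1em}

\noindent \textbf{Keywords:} Classification, excess risk, Fisher--Rao distance, Fr\'echet mean, label noise, loss functions
\end{abstract}

\section{Introduction} \label{sec:intro}

Classifiers are usually obtained by minimising the average of a loss function over labelled examples, and in practice some of the labels are wrong. A basic question about a loss is how much worse the minimiser $\hat f$ of the noisy risk can be than the minimiser $f^*$ of the clean risk.

Ghosh, Kumar and Sastry~\cite{ghosh2017} showed that uniform noise causes no degradation if the sum of the loss over all labels is constant. Zhang and Sabuncu~\cite{zhang2018} bounded the degradation of the generalised cross entropy by the oscillation of that sum, and the same argument has been applied to Jensen--Shannon losses~\cite{englesson2021} and to $S$-divergences~\cite{jana2026}. Miyamoto, Meneghetti and Costa~\cite{miyamoto2022} used it for the Fisher--Rao loss, which is proportional to the squared geodesic distance between the prediction and the label. For $K$ classes and noise rate $\eta$, their bounds have order $\eta/\sqrt K$.\footnote{In statements about orders that do not display this dependence, $\eta K/(K-1)$ is kept away from $1$.} We know of no later improvement of them.

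Less is known for non-uniform noise. The bounds for class-dependent noise in~\cite{zhang2018,englesson2021} assume zero clean risk and concern the noisy risk. The bound of Wang et al.~\cite{wang2025} for instance-dependent noise does not vanish with the noise rate, and it involves a ratio of derivatives that is infinite for the Fisher--Rao loss. The theory of asymmetric losses~\cite{zhou2021,hu2026} requires the best prediction under noise to be a vertex of the simplex, which is not the case for this loss.

In this work, we strengthen the theorem of~\cite{miyamoto2022} in four ways. First, we remove all assumptions on the noise: the square root of the clean excess risk grows by at most $\pi$ times a weighted $L^2$ distance between the clean and noisy class probabilities, and $\pi$ is optimal for every $K$ (Theorem~\ref{thm:general} and Proposition~\ref{prop:sharp}). Second, for uniform noise, we describe exactly the degradations compatible with a given optimal clean risk $r$. For small $r$ and $\eta/\sqrt K$, the largest has order $\eta\sqrt{r/K}+\eta^2/K$ (Theorem~\ref{thm:exact} and Corollary~\ref{cor:order}). Third, if $f^*$ and $\hat f$ minimise the risks over all classifiers, then both bounds of~\cite{miyamoto2022} can be multiplied by factors that are smaller than one and of order $\eta$, and the result is optimal up to absolute constants (Theorem~\ref{thm:global}). Fourth, we compute the worst-case probability of misclassification on separable data (Theorem~\ref{thm:error}).

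The exact description also shows what cannot be improved. If only $K$ and $\eta$ are known and the model is arbitrary, the first bound of~\cite{miyamoto2022} is attained, and so is the second except at high noise rates. However, this happens only when $\hat f$ has the same clean risk as the uniform prediction.

Our treatment of uniform noise starts from the risk decomposition of~\cite{ghosh2017,zhang2018}. The main geometric tool is a variance inequality for Fr\'echet means, of a kind familiar in metric geometry~\cite{karcher1977,sturm2003}, which we prove with the constant that we need. Lower bounds on the noisy risk by generalised entropies, which enter Theorem~\ref{thm:error}, were studied by Toner and Storkey~\cite{toner2023}. Our linear example is in the spirit of that of Long and Servedio~\cite{long2010}, whose result concerns losses that are convex in the scores.

Section~\ref{sec:geometry} collects the geometric estimates, and Section~\ref{sec:learning} proves the robustness bounds. Section~\ref{sec:numerical} compares their values with the earlier ones, and Section~\ref{sec:conclusion} mentions open questions. The appendices treat the generalised cross entropy and finite samples.

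\section{Fr\'echet Means of Discrete Distributions} \label{sec:geometry}

Let $K\ge2$, and let $\Delta^{K-1}$ be the probability simplex in $\R^K$, with vertices $\ve^{(1)},\dots,\ve^{(K)}$ and centre $\vu=(1/K,\dots,1/K)$. We write $\|\cdot\|$ for the Euclidean norm. The coordinatewise square root $\vp\mapsto\vz=\sqrt{\vp}$ identifies the simplex with
\[
S_+\coloneqq\{\vz\in[0,1]^K \mid \|\vz\|=1\},
\]
and the Fisher--Rao distance becomes twice the spherical distance, cf.~\cite[Section~2]{miyamoto2022}. One quarter of the squared distance from $\vp$ to $\ve^{(i)}$ is therefore $g(z_i)$, where
\[
g(s)\coloneqq(\arccos s)^2,\qquad M\coloneqq g(0)=\pi^2/4 .
\]
For $s=\cos\theta$, with $0<\theta\le\pi/2$, we have $g'(s)=-2\theta/\sin\theta$ and $g''(s)=2(\sin\theta-\theta\cos\theta)/\sin^3\theta$. Hence $g$ is continuously differentiable on $[0,1]$, with $g'(0)=-\pi$ and $g'(1)=-2$. Since $\sin\theta\cos^2\theta\le\theta\cos\theta\le\sin\theta$, we obtain
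\begin{equation}\label{eq:g}
0\le g''\le2,\qquad 2\le -g'\le\pi,\qquad M-\pi s\le g(s)\le M-\pi s+s^2 .
\end{equation}
The function $p\mapsto g(\sqrt p)$ is strictly convex, because $g$ is convex and strictly decreasing and the square root is strictly concave.

For $\vv\in\R^K$, set $F_{\vv}(\vz)\coloneqq\sum_{i}v_i\,g(z_i)$. This is linear in $\vv$. By \eqref{eq:g} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
|F_{\vv}(\vz)-F_{\vv}(\vw)|\le\pi\,\|\vv\|\,\|\vz-\vw\| .
\end{equation}
For $\vq\in\Delta^{K-1}$, a minimiser of $F_{\vq}$ on $S_+$ is a \emph{Fr\'echet mean} of the vertices with weights $\vq$. We denote
\[
H(\vq)\coloneqq\min_{\vz\in S_+}F_{\vq}(\vz),\qquad D_{\vq}(\vz)\coloneqq F_{\vq}(\vz)-H(\vq).
\]

\begin{lemma}\label{lem:mean}
Each $\vq\in\Delta^{K-1}$ has a unique Fr\'echet mean $\vm=\vm(\vq)$. There is $\lambda\in[2\|\vq\|,\pi\|\vq\|]$ such that
\begin{equation}\label{eq:stationary}
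q_i\,|g'(m_i)|=\lambda m_i,\qquad 1\le i\le K,
\end{equation}
and, for all $\vz\in S_+$,
\begin{equation}\label{eq:variance}
D_{\vq}(\vz)=\frac\lambda2\|\vz-\vm\|^2+\sum_{i=1}^Kq_i\big[g(z_i)-g(m_i)-g'(m_i)(z_i-m_i)\big]\ \ge\ \|\vq\|\,\|\vz-\vm\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\vm$ minimise $F_{\vq}$ on the compact convex set $\{\vz\in[0,1]^K\mid\|\vz\|\le1\}$. The vector $\vv=-\nabla F_{\vq}(\vm)$ has non-negative coordinates, and its norm $\lambda$ lies in $[2\|\vq\|,\pi\|\vq\|]$ by~\eqref{eq:g}. First-order optimality says that $\vm$ maximises $\langle\vv,\cdot\rangle$ on this set. Thus $\vm=\vv/\lambda\in S_+$, which is~\eqref{eq:stationary}. For $\vz\in S_+$, it follows that
\[
\sum_{i=1}^K q_i\,g'(m_i)(z_i-m_i)=\lambda\big(1-\langle\vm,\vz\rangle\big)=\frac\lambda2\|\vz-\vm\|^2 ,
\]
which gives the identity in~\eqref{eq:variance}. The brackets are non-negative by convexity of $g$. This proves the inequality, and uniqueness follows.
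\end{proof}

By uniqueness and compactness, $\vm(\vq)$ depends continuously on $\vq$. Since $s\mapsto s/|g'(s)|$ is strictly increasing, \eqref{eq:stationary} shows that the coordinates of $\vm(\vq)$ are ordered as those of $\vq$, with the same ties and the same zeros. The next lemma concerns uniform weights.

\begin{lemma}\label{lem:uniform}
Let $\Lambda\coloneqq\frac{K-1}{K}M-g(1/\sqrt K)$. For all $\vz,\vw\in S_+$,
\[
D_{\vu}(\vz)\le\Lambda\le\frac{\pi}{\sqrt K}
\qquad\text{and}\qquad
\Big(\sqrt{D_{\vu}(\vz)}-\sqrt{D_{\vu}(\vw)}\Big)^2\le\frac{2}{\sqrt K}\,\|\vz-\vw\|^2 .
\]
\end{lemma}

\begin{proof}
Put $c=1/\sqrt K$, so that $\vm(\vu)=(c,\dots,c)$, $H(\vu)=g(c)$ and $\lambda=c|g'(c)|$. Convexity gives $g(\sqrt p)\le(1-p)M$, whence $F_{\vu}\le\frac{K-1}KM$ and $D_{\vu}\le\Lambda$, as in~\cite[Lemma~2]{miyamoto2022}. Also, $\Lambda\le M-g(c)\le\pi c$.

By~\eqref{eq:variance}, we have $D_{\vu}(\vz)=\sum_i\phi(z_i)$, where
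\[
\phi(s)=\frac\lambda2(s-c)^2+c^2\big[g(s)-g(c)-g'(c)(s-c)\big].
\]
From $g''\le2$ we get $|g'(c)|\le2+2(1-c)$, and so $0<\phi''\le c\,(|g'(c)|+2c)\le4c$. Since $\phi(c)=\phi'(c)=0$, on either side of $c$ we have $\phi'(s)^2=\int_c^s2\phi'\phi''\le8c\,\phi(s)$. Therefore $\sqrt\phi$ is Lipschitz with constant $\sqrt{2c}$. As $\sqrt{D_{\vu}(\vz)}$ is the norm of the vector with coordinates $\sqrt{\phi(z_i)}$, the triangle inequality completes the proof.
\end{proof}

Finally, we record an estimate along the geodesic through $\ve^{(1)}$ and the centre. For $0\le\delta<1$ and $0\le\theta\le\pi/2$, let
\[
\vq_\delta\coloneqq\Big(1-\delta,\tfrac{\delta}{K-1},\dots,\tfrac{\delta}{K-1}\Big),\qquad
\vz(\theta)\coloneqq\Big(\cos\theta,\tfrac{\sin\theta}{\sqrt{K-1}},\dots,\tfrac{\sin\theta}{\sqrt{K-1}}\Big).
\]
The mean $\vm(\vq_\delta)$ lies on this curve, and $F_{\vq_\delta}(\vz(\theta))=(1-\delta)\theta^2+\delta\, g(\sin\theta/\sqrt{K-1})$. Using \eqref{eq:g} and $0\le\theta-\sin\theta\le\theta^3/6$, we find
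\begin{equation}\label{eq:curve}
0\le F_{\vq_\delta}(\vz(\theta))-\left[\delta M+(1-\delta)\theta^2-\frac{\pi\delta\theta}{\sqrt{K-1}}\right]\le\frac{2\delta\theta^2}{\sqrt{K-1}} .
\end{equation}

\section{Learning with Noisy Labels} \label{sec:learning}

\subsection{Loss Functions and Risks}

Let $\vx\in\Xcal$ be a random feature vector with clean label $y$ and noisy label $\tilde y$, both in $\{1,\dots,K\}$. Denote by $\vq=\vq(\vx)$ and $\tq=\tq(\vx)$ their conditional distributions given $\vx$. We say that the clean labels are \emph{deterministic} if $\vq$ is almost surely a vertex.

A classifier is a measurable map $f\colon\Xcal\to\Delta^{K-1}$, and we write $\vz_f=\sqrt{f(\vx)}$. This includes networks that end with the softmax function $\sigma$, as well as their pointwise limits. The \emph{Fisher--Rao loss}~\cite{miyamoto2022} of a prediction $\vp$ is $L_\FR(y,\vp)=(\arccos\sqrt{p_y})^2$, so the clean and noisy risks are
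\[
R(f)=\Exp\,F_{\vq}(\vz_f),\qquad \tilde R(f)=\Exp\,F_{\tq}(\vz_f).
\]
Among all classifiers, $R$ is minimised by the \emph{Bayes predictor} $f_0$, defined by $\vz_{f_0}=\vm(\vq)$. The \emph{excess risk} of $f$ is $\Ecal(f)\coloneqq R(f)-R(f_0)=\Exp\,D_{\vq}(\vz_f)$.

A \emph{model} is any set $\Fcal$ of classifiers. Let $f^*$ and $\hat f$ minimise $R$ and $\tilde R$, respectively, over $\Fcal$. The degradation is measured by the two non-negative gaps
\[
G\coloneqq R(\hat f)-R(f^*),\qquad\tilde G\coloneqq\tilde R(f^*)-\tilde R(\hat f).
\]

The noise is \emph{uniform} with rate $\eta$ if, given $\vx$ and $y$, each wrong label has probability $\eta/(K-1)$. For such noise we always assume $0<\eta<\frac{K-1}K$, and we have
\[
\tq=(1-\alpha)\vq+\alpha\vu,\qquad\alpha\coloneqq\frac{\eta K}{K-1}\in(0,1).
\]
In this notation, \cite[Proposition~3]{miyamoto2022} states that, under uniform noise,
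\begin{equation}\label{eq:old}
\tilde G\le A_\FR=\alpha\Lambda\qquad\text{and}\qquad G\le|B_\FR|=\frac{\alpha\Lambda}{1-\alpha}.
\end{equation}

\subsection{Robustness to Arbitrary Label Noise}

In this subsection, $\tilde y$ may depend on $\vx$ and $y$ in any way. We measure the size of the noise by
\begin{equation}\label{eq:nu}
\nu_t\coloneqq\left(\Exp\,\frac{\|t\tq-\vq\|^2}{\|\vq\|}\right)^{1/2},\qquad t>0 .
\end{equation}
The free parameter $t$ reflects the fact that rescaling $\tilde R$ does not change its minimisers. The learner does not need to know it.

\begin{theorem}\label{thm:general}
For every model, every distribution of $(\vx,y,\tilde y)$ and every $t>0$,
\begin{equation}\label{eq:main}
\sqrt{\Ecal(\hat f)}\le\sqrt{\Ecal(f^*)}+\pi\nu_t .
\end{equation}
Moreover,
\begin{equation}\label{eq:main-gaps}
G\le2\pi\nu_t\sqrt{\Ecal(f^*)}+\pi^2\nu_t^2
\qquad\text{and}\qquad
t\,\tilde G\le2\pi\nu_t\sqrt{\Ecal(f^*)}+\frac{\pi^2}{4}\nu_t^2 .
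\end{equation}
\end{theorem}

\begin{proof}
For any classifier $f$, the Cauchy--Schwarz inequality and \eqref{eq:variance} give
\begin{equation}\label{eq:cs}
\Exp\big[\|t\tq-\vq\|\,\|\vz_f-\vm(\vq)\|\big]\le\nu_t\Big(\Exp\big[\|\vq\|\,\|\vz_f-\vm(\vq)\|^2\big]\Big)^{1/2}\le\nu_t\sqrt{\Ecal(f)} .
\end{equation}
We have $R(f)-t\tilde R(f)=\Exp\,F_{\vq-t\tq}(\vz_f)$. By \eqref{eq:lip} and \eqref{eq:cs}, this quantity differs from its value at $f_0$ by at most $\pi\nu_t\sqrt{\Ecal(f)}$. Comparing both $f$ and $f^*$ with $f_0$, we obtain
\begin{equation}\label{eq:transfer}
\Ecal(f)-\Ecal(f^*)\le t\big(\tilde R(f)-\tilde R(f^*)\big)+\pi\nu_t\Big(\sqrt{\Ecal(f)}+\sqrt{\Ecal(f^*)}\Big).
\end{equation}
Take $f=\hat f$, and put $b=\sqrt{\Ecal(f^*)}$ and $d=\sqrt{\Ecal(\hat f)}-b\ge0$. Then $G=d(2b+d)$, and \eqref{eq:transfer} becomes
\[
0\le t\,\tilde G\le(\pi\nu_t-d)(2b+d).
\]
Hence $d\le\pi\nu_t$, which proves \eqref{eq:main} and the bound on $G$. The right-hand side is at most $2\pi\nu_tb+d(\pi\nu_t-d)\le2\pi\nu_tb+\pi^2\nu_t^2/4$, which proves the bound on $\tilde G$.
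\end{proof}

The term of first order in the noise is thus controlled by the approximation error $\Ecal(f^*)$, and it disappears as soon as the model contains the clean Bayes predictor. Three cases are worth writing down.
\begin{enumerate}
\item For uniform noise and any data distribution, the choice $t=1/(1-\alpha)$ gives
\[
\nu_t^2=\frac{\alpha^2}{(1-\alpha)^2K}\,\Exp\frac1{\|\vq\|}\le\frac{\alpha^2}{(1-\alpha)^2\sqrt K}.
\]
\item For deterministic clean labels, changed in any way with probability $\eta(\vx)$, we have $\nu_1^2\le2\,\Exp[\eta(\vx)^2]$.
\item If, in addition, $\eta(\vx)=\eta<1$ is constant and no wrong label has conditional probability above $\beta$, then $t=1/(1-\eta)$ gives $\nu_t^2\le\eta\beta/(1-\eta)^2$.
\end{enumerate}
The condition $R(f^*)=0$ forces deterministic labels. So, under uniform noise, the third case yields
\begin{equation}\label{eq:realisable}
R(f^*)=0\quad\Longrightarrow\quad G\le\frac{\pi^2\eta^2}{(1-\eta)^2(K-1)} .
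\end{equation}

We now show that the constant in \eqref{eq:main} cannot be reduced, whatever the relative size of the two terms on the right.

\begin{proposition}\label{prop:sharp}
Fix $K\ge2$, $\rho\ge0$ and $0<\kappa<\pi$. There are problems with uniform noise of rate $\eta\to0$, and values of $t$, for which
\[
\sqrt{\Ecal(f^*)}\big/\nu_t\to\rho\qquad\text{and}\qquad\sqrt{\Ecal(\hat f)}\big/\nu_t\to\rho+\kappa .
\]
\end{proposition}

\begin{proof}
Let $\Xcal$ be a single point and $\vq=\vq_\delta$, with $\delta=2\rho\eta/\pi$. Then $\tq=\vq_{\tilde\delta}$, with $\tilde\delta=\eta+(1-\alpha)\delta$. Put $\varepsilon=\eta/\sqrt{K-1}$ and $t=(1-\delta)/(1-\tilde\delta)$. Since $\|t\tq-\vq\|=|t\tilde\delta-\delta|/\sqrt{K-1}$ and $\|\vq\|\to1$, we have $\nu_t/\varepsilon\to1$. By \eqref{eq:curve},
\begin{align*}
F_{\vq}(\vz(\varepsilon s))&=\delta M+\varepsilon^2\big[(1+o(1))s^2-2\rho s\big],\\
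F_{\tq}(\vz(\varepsilon s))&=\tilde\delta M+\varepsilon^2\big[(1+o(1))s^2-(2\rho+\pi+o(1))s\big],
\end{align*}
uniformly in $0\le s\le\pi/(2\varepsilon)$. In particular, $H(\vq)=\delta M-\varepsilon^2(\rho^2+o(1))$, and for fixed $s$ the prediction $\vz(\varepsilon s)$ has excess risk $\varepsilon^2((s-\rho)^2+o(1))$. Let the model consist of the two predictions with $s=0$ and $s=2\rho+\kappa$. For small $\eta$, the first has the smaller clean risk and the second has the smaller noisy risk, and the claim follows.
\end{proof}

\subsection{Robustness to Uniform Label Noise}

For uniform noise, the possible degradations can be found exactly. The argument uses only convexity. So, in Lemma~\ref{lem:region} and Theorem~\ref{thm:exact}, we let the risks and gaps be defined by any loss $L(y,\vp)=h(p_y)$, where $h\colon[0,1]\to\R$ is continuous, convex and strictly decreasing, with $h(1)=0$. Set
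\[
\Gamma(s)\coloneqq h(0)-\frac{s}{K-1}-h\left(\frac{1-h^{-1}(s)}{K-1}\right),\qquad0\le s\le h(0).
\]
For the Fisher--Rao loss, $h(p)=g(\sqrt p)$ and
\begin{equation}\label{eq:gamma}
\Gamma(s)=\frac{\pi^2}4-\frac s{K-1}-\left(\arccos\frac{\sin\sqrt s}{\sqrt{K-1}}\right)^2 .
\end{equation}

\begin{lemma}\label{lem:region}
Let $T(f)\coloneqq\frac1{K-1}\Exp\sum_{i=1}^KL(i,f(\vx))$. Every classifier satisfies
\[
h(0)-\Gamma(R(f))\le T(f)\le h(0).
\]
If $\vx$ is uniform on $[0,1]$ and $y=1$, every pair $(R,T)$ with $0\le R\le h(0)$ that satisfies these inequalities comes from a classifier.
\end{lemma}

\begin{proof}
The upper bound follows by summing $h(p_i)\le(1-p_i)h(0)$, where $\vp=f(\vx)$. For the lower bound, let $s=R(f)$. Jensen's inequality gives $s\ge h(\Exp p_y)$, that is, $\Exp p_y\ge h^{-1}(s)$. A second application gives
\[
T(f)-\frac s{K-1}=\Exp\,\frac1{K-1}\sum_{i\ne y}h(p_i)\ge h\left(\frac{1-\Exp p_y}{K-1}\right)\ge h\left(\frac{1-h^{-1}(s)}{K-1}\right).
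\]

For the converse, fix $s\in[0,h(0)]$ and $\gamma\in[0,1]$. On a set of measure $\gamma$, predict $p_1=h^{-1}(s)$ and share the remaining mass equally among the other classes. On the complement, predict $\ve^{(2)}$ on a fraction $s/h(0)$ of the points and $\ve^{(1)}$ on the rest. This classifier has $R=s$ and $T=h(0)-\gamma\,\Gamma(s)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix $K$ and a uniform noise rate $\eta$, and let $r,G,\tilde G\ge0$. There exist a data distribution and a model with minimisers $f^*$ and $\hat f$ having $R(f^*)=r$ and gaps $G$ and $\tilde G$ if, and only if, $r+G\le h(0)$ and
\begin{equation}\label{eq:exact}
(1-\alpha)\,G+\tilde G\le\eta\,\Gamma(r+G).
\end{equation}
\end{theorem}

\begin{proof}
As in~\cite{ghosh2017,zhang2018}, the relation $\tq=(1-\alpha)\vq+\alpha\vu$ gives
\begin{equation}\label{eq:decomposition}
\tilde R(f)=(1-\alpha)R(f)+\eta\,T(f).
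\end{equation}
Hence $(1-\alpha)G+\tilde G=\eta\,(T(f^*)-T(\hat f))$. Since $R(\hat f)=r+G$, Lemma~\ref{lem:region} shows that the conditions are necessary. If they hold, the same lemma provides classifiers $f^*$ and $\hat f$ whose pairs $(R,T)$ are, respectively,
\[
\big(r,\ h(0)\big)\qquad\text{and}\qquad\Big(r+G,\ h(0)-\frac{(1-\alpha)G+\tilde G}{\eta}\Big).
\]
By \eqref{eq:decomposition}, the model $\{f^*,\hat f\}$ has the required properties.
\end{proof}

When both gaps are positive, a small perturbation moves the two classifiers into the range of the softmax function without changing their roles. The use of boundary points is therefore only a convenience.

We return to the Fisher--Rao loss. By strict convexity of $h$, the function $\Gamma$ has a unique maximum, at $s_K\coloneqq h(1/K)$, and $\eta\,\Gamma(s_K)=A_\FR$. So \eqref{eq:exact} implies both inequalities in \eqref{eq:old}, and equality in either of them forces $R(\hat f)=s_K$, the risk of the constant prediction $\vu$. The theorem also shows that the value $A_\FR$ is attained for all $K$ and $\eta$, and that $|B_\FR|$ is attained precisely when $|B_\FR|\le s_K$. For models of small risk, the degradation is much smaller.

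\begin{corollary}\label{cor:order}
For the Fisher--Rao loss under uniform noise, let $r=R(f^*)$ and $\tau\coloneqq\frac{\eta}{(1-\alpha)\sqrt{K-1}}$. Then
\[
G\le\pi\tau\sqrt r+\pi^2\tau^2\qquad\text{and}\qquad\frac{\tilde G}{1-\alpha}\le\pi\tau\sqrt r+\frac{\pi^2}4\tau^2 .
\]
If $r\le1/4$ and $\tau\le1/2$, there is a problem with $R(f^*)=r$ and $G=\max\{\tau\sqrt r,\tau^2\}$.
\end{corollary}

\begin{proof}
By \eqref{eq:g} and \eqref{eq:gamma}, $\Gamma(s)\le\pi\sqrt{s/(K-1)}$. Thus $G+\tilde G/(1-\alpha)\le\pi\tau\sqrt{r+G}$. Solving $G^2\le\pi^2\tau^2(r+G)$ gives the first bound. The second follows from $\sqrt{r+G}\le\sqrt r+\sqrt G$ and $\pi\tau\sqrt G-G\le\pi^2\tau^2/4$.

For $s\le1/2$, we have $\sin\sqrt s\ge\frac{11}{12}\sqrt s$, and so \eqref{eq:g} gives
\[
\Gamma(s)\ge\frac{11\pi}{12}\sqrt{\frac s{K-1}}-\frac{2s}{K-1}\ge\sqrt{\frac s{K-1}} .
\]
The value $G=\max\{\tau\sqrt r,\tau^2\}$ satisfies $r+G\le1/2$ and $G\le\tau\sqrt{r+G}$. Hence \eqref{eq:exact} holds with $\tilde G=0$.
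\end{proof}

Next, we consider minimisers that are global in the literal sense. Here the bounds \eqref{eq:old} can be improved in terms of $K$ and $\eta$ alone.

\begin{theorem}\label{thm:global}
Suppose that the noise is uniform, and that $f^*$ and $\hat f$ minimise the Fisher--Rao risks over all classifiers. For every data distribution,
\begin{equation}\label{eq:global}
\tilde G\le\frac{2\alpha}{1+\alpha}\,A_\FR\le\frac{2\pi\alpha^2}{\sqrt K}
\qquad\text{and}\qquad
G\le\frac{2\alpha}{1+2\alpha}\,|B_\FR|\le\frac{2\pi\alpha^2}{(1-\alpha)\sqrt K}.
\end{equation}
Conversely, for every $K$ and $\eta$, there is a distribution for which
\begin{equation}\label{eq:global-lower}
\tilde G\ge\frac{\alpha^2}{25\sqrt K}\qquad\text{and}\qquad G\ge\frac{\alpha^2}{25}\min\left\{1,\frac1{(1-\alpha)\sqrt K}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Almost surely, $\vz_{f^*}$ equals $\vz\coloneqq\vm(\vq)$ and $\vz_{\hat f}$ equals $\vw\coloneqq\vm(\tq)$. Thus $G=\Exp\,d$ and $\tilde G=\Exp\,\tilde d$, where $d=D_{\vq}(\vw)$ and $\tilde d=D_{\tq}(\vz)$. Put $a=\sqrt{D_{\vu}(\vz)}$ and $b=a-\sqrt{D_{\vu}(\vw)}$. From $F_{\tq}=(1-\alpha)F_{\vq}+\alpha F_{\vu}$, we get
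\[
(1-\alpha)\,d+\tilde d=\alpha\big(D_{\vu}(\vz)-D_{\vu}(\vw)\big)=\alpha\,(2ab-b^2).
\]
Every probability vector has norm at least $1/\sqrt K$. Lemmas~\ref{lem:mean} and~\ref{lem:uniform} therefore give
\[
\min\{d,\tilde d\}\ge\frac{\|\vz-\vw\|^2}{\sqrt K}\ge\frac{b^2}2 .
\]
We use this bound for one of the two terms at a time, and then maximise over $b$:
\[
\tilde d\le2\alpha ab-\frac{1+\alpha}2\,b^2\le\frac{2\alpha^2a^2}{1+\alpha},
\qquad
(1-\alpha)\,d\le2\alpha ab-\frac{1+2\alpha}2\,b^2\le\frac{2\alpha^2a^2}{1+2\alpha}.
\]
Since $a^2\le\Lambda\le\pi/\sqrt K$, this proves \eqref{eq:global}.

For the converse, let $k=\max\{1,\lfloor(1-\alpha)^2K/2\rfloor\}$, so that $(1-\alpha)^2K/4\le k\le K/2$. Let $\vq$ be constant and uniform on the first $k$ classes. Then
\[
\|\tq\|^2=\frac1K+(1-\alpha)^2\Big(\frac1k-\frac1K\Big)\le\frac5K .
\]
For $i>k$, we have $q_i=0$ and $\tilde q_i=\alpha/K$. So \eqref{eq:stationary} gives $z_i=0$ and $w_i\ge2\tilde q_i/(\pi\|\tq\|)\ge2\alpha/(\pi\sqrt{5K})$. There are at least $K/2$ such indices, whence $\|\vz-\vw\|^2\ge2\alpha^2/(5\pi^2)\ge\alpha^2/25$. Now \eqref{eq:global-lower} follows from \eqref{eq:variance}, because $\|\tq\|\ge1/\sqrt K$ and $\|\vq\|=1/\sqrt k$.
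\end{proof}

The factors multiplying $A_\FR$ and $|B_\FR|$ are smaller than one for every admissible noise rate. Moreover, $G\le M$ always holds, and $(1-\alpha)\sqrt K<1$ implies $\alpha>1-1/\sqrt2$. Hence the two expressions in \eqref{eq:global-lower} give the worst-case gaps up to absolute constants, over the whole range of $K$ and $\eta$.

\subsection{Probability of Misclassification}

Noise tolerance is defined in~\cite{ghosh2017,miyamoto2022} through the probability of misclassification. With $\vp=f(\vx)$, let
\[
\err(f)\coloneqq\Pr\Big(\max_{j\ne y}p_j\ge p_y\Big).
\]
We count ties as errors, but our lower bound will not rely on them. The noise is again uniform. Let $\vv^{(i)}=(1-\alpha)\ve^{(i)}+\alpha\vu$ be the distribution of $\tilde y$ given $y=i$, and set
\[
H_1\coloneqq H(\vv^{(1)}),\qquad H_2\coloneqq H\Big(\frac{\vv^{(1)}+\vv^{(2)}}2\Big),\qquad P(K,\eta)\coloneqq\frac{\eta M-H_1}{H_2-H_1}.
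\]
We have $H_2>H_1$, because $\vm(\vv^{(1)})\ne\vm(\vv^{(2)})$. We also have $\eta M=F_{\vv^{(1)}}(\ve^{(1)})>H_1$, because $\vm(\vv^{(1)})$ has no zero coordinate. Thus $P(K,\eta)>0$.

\begin{theorem}\label{thm:error}
Under uniform noise, for every data distribution and every model, with $r=\inf_{f\in\Fcal}R(f)$,
\begin{equation}\label{eq:error}
\err(\hat f)\le P(K,\eta)+\frac{(1-\alpha)\,r}{H_2-H_1}.
\end{equation}
The supremum of $\err(\hat f)$ over all problems with $r=0$ equals $\min\{1,P(K,\eta)\}$. It is unchanged if we allow only finitely supported distributions and the linear model
\[
f_\omega(\vx',\vx'')=\sigma(\omega_1\vx'+\omega_2\vx''),\qquad(\vx',\vx'')\in\R^K\times\R^K,\quad\omega\in\R^2 .
\]
\end{theorem}

\begin{proof}
We have $\tilde R(f)=\Exp\,F_{\vv^{(y)}}(\vz_f)$, and the integrand is at least $H_1$. If $z_j\ge z_y$ for some $j\ne y$, then $F_{\vv^{(y)}}(\vz)-F_{\vv^{(j)}}(\vz)=(1-\alpha)(g(z_y)-g(z_j))\ge0$, and so
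\begin{equation}\label{eq:tie}
F_{\vv^{(y)}}(\vz)\ge F_{(\vv^{(y)}+\vv^{(j)})/2}(\vz)\ge H_2 .
\end{equation}
Hence $\tilde R(\hat f)\ge H_1+(H_2-H_1)\err(\hat f)$. On the other hand, \eqref{eq:decomposition} and Lemma~\ref{lem:region} give $\tilde R(\hat f)\le(1-\alpha)r+\eta M$. This proves \eqref{eq:error}.

Now fix $0<\gamma<\min\{1,P(K,\eta)\}$. We construct a distribution with $r=0$ for which the linear model has a noisy minimiser, and every such minimiser has error at least $\gamma$. The number $V_0=(1-\gamma)H_1+\gamma H_2$ is smaller than both $\eta M$ and $H_2$. So we can choose $V$ and an integer $J\ge2$ with
\[
V_0<(1-1/J)\,V<V<\min\{\eta M,H_2\}.
\]
Call a score vector $\vs\in\R^K$ \emph{good} if $F_{\vv^{(1)}}(\sqrt{\sigma(\vs)})\le V$, and call $s_1-\max_{j\ge2}s_j$ its \emph{margin}. On the compact set $\{\vz\in S_+\mid F_{\vv^{(1)}}(\vz)\le V\}$, we have $z_1>\max_{j\ge2}z_j>0$, by \eqref{eq:tie} and because $V<\eta M$. The margin equals $2\log(z_1/\max_{j\ge2}z_j)$. Consequently, there is $C>1$ such that all good score vectors have margin in $[1/C,C]$. Fix $Q>C^2$.

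The coordinates of a Fr\'echet mean are ordered as its weights. Hence there are $a>0$ and $b\ge0$ such that
\[
\sqrt{\sigma(a\ve^{(1)})}=\vm(\vv^{(1)}),\qquad\sqrt{\sigma(b\ve^{(1)}+b\ve^{(2)})}=\vm\Big(\frac{\vv^{(1)}+\vv^{(2)}}2\Big).
\]
For $\delta>0$ and $1\le k\le J$, consider the following points $(\vx',\vx'')$, all with clean label $1$:
\begin{align*}
&\text{type I:}&&\big(a(Q^k-1)\ve^{(1)},\ a\ve^{(1)}\big),&&\text{with probability }(1-\gamma)/J;\\
&\text{type II:}&&\big(\delta Q^k\ve^{(1)},\ b\ve^{(1)}+(b+\delta Q^k)\ve^{(2)}\big),&&\text{with probability }\gamma/J.
\end{align*}
Letting $\omega_1\to\infty$ with $\omega_2=0$ shows that $r=0$. As $\delta\to0$, we have $\tilde R(f_{(0,1)})\to V_0$, and we fix $\delta$ such that $\tilde R(f_{(0,1)})<(1-1/J)V$. Let $W$ be the closed, non-empty set of all $\omega$ with $\tilde R(f_\omega)\le\tilde R(f_{(0,1)})$. Since the loss is non-negative, for every $\omega\in W$ the points with good scores have probability greater than $1/J$.

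The margin of the $k$-th point of type I is $a\omega_1Q^k-a(\omega_1-\omega_2)$. The margin of the $k$-th point of type II is at most $(\omega_1-\omega_2)\delta Q^k$. Equality holds if $K=2$ or $\omega_2\ge0$, and in the remaining case the margin is $\omega_1\delta Q^k-|\omega_2|b$.

Suppose that $\omega_1\ge\omega_2$. Within each type, the margin then has the form $c_1Q^k-c_2$, with $c_1$ and $c_2\ge0$ independent of $k$. A good score requires $c_1Q^k\in[c_2+1/C,\,c_2+C]$. The endpoints of this interval are positive and have ratio at most $C^2<Q$, so at most one point of each type has a good score. Such points have probability at most $1/J$, and therefore $\omega\notin W$.

Thus every $\omega\in W$ has $\omega_1<\omega_2$. All points of type II then have strictly negative margin, and $\err(f_\omega)\ge\gamma$. It also follows that at least two points of type I have good scores. Their margins lie in $[1/C,C]$ and are linearly independent linear forms in $\omega$. Since there are finitely many pairs of points, $W$ is bounded. So $W$ is compact, a noisy minimiser exists, and every noisy minimiser belongs to $W$.
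\end{proof}

The classes in this example can be balanced by applying a uniformly random permutation to the label and to the coordinates of $\vx'$ and $\vx''$. This changes no risk or error, since the model commutes with permutations. We close the section by evaluating the constant.

\begin{proposition}\label{prop:P}
For $0<\eta<1/2$ and for fixed $0<\eta<1$, respectively,
\[
P(2,\eta)=\frac{4\eta^2}{(1-2\eta)^2}\qquad\text{and}\qquad\lim_{K\to\infty}K\,P(K,\eta)=\frac{4\eta^2}{(1-\eta)^2}.
\]
\end{proposition}

\begin{proof}
For $K=2$, minimising $(1-\delta)\theta^2+\delta(\pi/2-\theta)^2$ gives $H(\vq_\delta)=\delta(1-\delta)M$. Thus $H_1=\eta(1-\eta)M$ and $H_2=M/4$, which yields the first formula.

Now let $K\to\infty$. Since $\vv^{(1)}=\vq_\eta$, minimising over $\theta$ in \eqref{eq:curve} gives
\[
\eta M-H_1=\frac{\pi^2\eta^2}{4\,(1-\eta+o(1))(K-1)} .
\]
Furthermore, $H_2$ is the minimum of $(1-\alpha)\frac{g(z_1)+g(z_2)}2+\alpha F_{\vu}(\vz)$. Here $F_{\vu}\to M$ uniformly, as $g(1/\sqrt K)\le F_{\vu}\le M$. By Lemma~\ref{lem:mean}, the minimum of $\frac{g(z_1)+g(z_2)}2$ is $g(1/\sqrt2)=\pi^2/16$. Hence $H_2-H_1\to(1-\eta)\pi^2/16$, and the second formula follows.
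\end{proof}

For comparison, a misclassified point has loss at least $\pi^2/16$. When $r=0$, the bound \eqref{eq:old} thus gives $\err(\hat f)\le16|B_\FR|/\pi^2$, of order $\eta/\sqrt K$, whereas the true worst case decays as $1/K$. On the other hand, the Fisher--Rao loss is not noise tolerant for linear models at any positive noise rate. For two classes and $\eta\ge1/4$, its minimiser can misclassify a fraction of a separable distribution arbitrarily close to one.

\section{Numerical Comparison} \label{sec:numerical}

Table~\ref{tab:bounds} evaluates three of the closed-form bounds on the clean gap $G$. For minimisers over all classifiers, the gain over $|B_\FR|$ depends mainly on the noise rate. For models that fit the clean labels, it also grows as $\sqrt K$.

\begin{table}[h]
\centering
\caption{Upper bounds on $G=R(\hat f)-R(f^*)$ under uniform noise, to three significant figures.}
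\label{tab:bounds}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
\hline
$\eta$ & $K$ & $|B_\FR|$ from \cite{miyamoto2022} & All classifiers, \eqref{eq:global} & $R(f^*)=0$, \eqref{eq:realisable}\\ \hline\hline
0.1 & 10 & 0.0826 & 0.0150 & 0.0135\\
0.1 & 100 & 0.0315 & 0.00529 & 0.00123\\
0.1 & 1000 & 0.0107 & 0.00178 & 0.000122\\ \hline
0.3 & 10 & 0.330 & 0.132 & 0.201\\
0.3 & 100 & 0.122 & 0.0459 & 0.0183\\
0.3 & 1000 & 0.0412 & 0.0154 & 0.00181\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Perspectives} \label{sec:conclusion}

We have shown that label noise affects the Fisher--Rao risk to first order only through the approximation error of the model. The remaining effect is of second order, for any kind of noise. For uniform noise, we have obtained the exact range of the degradation, its order for unrestricted minimisers, and the exact worst-case error on separable data.

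Two questions remain open. Theorem~\ref{thm:global} determines the worst case only up to absolute constants. Also, the linear model in Theorem~\ref{thm:error} shares its weights among the classes, and for $K\ge3$ we do not know whether the same supremum is reached when each class has its own weight vector.

\begin{appendices}

\section{Performance Bounds for the $q$-Cross Entropy Loss} \label{ap:qce}

Theorem~\ref{thm:exact} also gives the optimal form of \cite[Theorem~1]{zhang2018}. In the parametrisation of~\cite{miyamoto2022}, the generalised cross entropy has $h(p)=(1-p^{1-q})/(1-q)$, with $0<q<1$, and $q=1/2$ is the Hellinger loss. The known bound on $G$ has order $\eta K^{q-1}$. For models that fit the clean labels, this order is raised to the power $1/q$.

\begin{proposition}
For the $q$-cross entropy loss under uniform noise, if $R(f^*)=0$, then
\[
G\le\left(\frac{\eta\,(K-1)^{q-1}}{(1-\alpha)(1-q)}\right)^{1/q}.
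\]
\end{proposition}

\begin{proof}
Since $h$ is convex and $h'(1)=-1$, we have $h(p)\ge1-p$, that is, $1-h^{-1}(s)\le s$. Therefore $\Gamma(s)\le\frac1{1-q}\big(\frac s{K-1}\big)^{1-q}$. Substituting this in \eqref{eq:exact}, with $r=0$, gives the result.
\end{proof}

\section{Performance Bounds for Finite Samples} \label{ap:samples}

Theorem~\ref{thm:general} extends to empirical risk minimisation with the same leading terms. We follow the usual route from a variance bound to a fast rate~\cite{bartlett2006}, controlling the variance of the noisy loss by the clean excess risk. We use Bernstein's inequality~\cite[Section~2.8]{boucheron2013} in the following form. If $\bar Z$ is the mean of $N$ independent copies of $Z$, $|Z|\le M$ and $\ell>0$, then $\Exp Z-\bar Z\le\sqrt{2\ell\,\Exp Z^2}+\frac43M\ell$ with probability at least $1-e^{-N\ell}$.

\begin{proposition}
Let $\Fcal$ be finite, and let $\hat f_N$ minimise the empirical Fisher--Rao risk on $N$ independent copies of $(\vx,\tilde y)$. For any label noise, any $t>0$ and any $0<\delta<1$, with probability at least $1-\delta$,
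\[
\sqrt{\Ecal(\hat f_N)}\le\sqrt{\Ecal(f^*)}+\pi\nu_t+7\sqrt{\frac{t\log(|\Fcal|/\delta)}N}.
\]
\end{proposition}

\begin{proof}
We have $t\tilde q_i\le\|\vq\|+\|t\tq-\vq\|$ for all $i$, and $\|\vz_f-\vm(\vq)\|\le\sqrt2$. So \eqref{eq:g}, \eqref{eq:variance} and \eqref{eq:cs} give
\[
t\,\Exp\big(L_\FR(\tilde y,f(\vx))-L_\FR(\tilde y,f_0(\vx))\big)^2\le\pi^2\Big(\Ecal(f)+\nu_t\sqrt{2\Ecal(f)}\Big)\le\pi^2\Big(\sqrt{\Ecal(f)}+\frac{\nu_t}{\sqrt2}\Big)^2 .
\]
By Minkowski's inequality, $Z_f\coloneqq L_\FR(\tilde y,f(\vx))-L_\FR(\tilde y,f^*(\vx))$ satisfies
\[
\sqrt{t\,\Exp Z_f^2}\le\pi\Big(\sqrt{\Ecal(f)}+\sqrt{\Ecal(f^*)}+\sqrt2\,\nu_t\Big).
\]
Let $\ell=\log(|\Fcal|/\delta)/N$. With probability at least $1-\delta$, Bernstein's inequality holds for all the variables $Z_f$, $f\in\Fcal$. The empirical mean of $Z_f$ is non-positive for $f=\hat f_N$. Writing $a=\sqrt{\Ecal(\hat f_N)}$, $b=\sqrt{\Ecal(f^*)}$ and $s=\sqrt{t\ell}$, we obtain from \eqref{eq:transfer} that
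\[
a^2-b^2\le\big(\pi\nu_t+\sqrt2\,\pi s\big)(a+b)+2\pi\nu_ts+\frac{\pi^2}3s^2 .
\]
If $a+b\le\pi\nu_t+7s$, there is nothing to prove. Otherwise, the last two terms sum to at most $2s(a+b)$, and division by $a+b$ gives $a-b\le\pi\nu_t+(\sqrt2\,\pi+2)s\le\pi\nu_t+7s$.
\end{proof}

\end{appendices}

\end{document}
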